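\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\apx}{\textsc{Apx-Low-Entropy-Decision}}
\newcommand{\act}{\mathit{Act}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Hardness of Entropy Objectives in Markov Decision Processes\\ without the PCP Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of controlling a Markov decision process (MDP) so that the entropy of its state distribution stays below a threshold. Akshay, Goyal, Neeraje and Srivastava proved that, for some constant additive gap, this problem has no polynomial-time algorithm unless NP = RP. Their proof and the other proofs known to us take the gap from the PCP theorem. We give a short proof that does not. It is a deterministic reduction from the exact one-in-three satisfiability problem, with gap $1/200$, and the only other result it imports is the existence of explicit expander graphs. It applies to every fixed warm-up period, both for general and for memoryless strategies.
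\end{abstract}

\section{Introduction}

When an MDP models a large population, such as the molecules of a drug, one observes the distribution over its states rather than a single trajectory. A natural goal for a controller is to keep this distribution concentrated. Akshay, Goyal, Neeraje and Srivastava~\cite{AGNS26} formalize this goal as an \emph{entropy objective}: after a warm-up period, the entropy of the state distribution must never exceed a threshold $\gamma$. Their hardness theorem~\cite[Theorem~5]{AGNS26} states that, for some constant $\tau>0$, no polynomial-time algorithm can distinguish an optimum of at most $\gamma$ from one of at least $\gamma+\tau$, unless NP = RP.

That proof starts from a version of MAX-SAT which already has a constant gap, and transfers the gap to the entropy in a single step of an MDP. Most of the work is therefore done by the PCP theorem. In this paper, we show that this work can be avoided. An entropy objective constrains \emph{every} time step separately, so it suffices to catch a cheating strategy at one step out of many. Our contributions are as follows.
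\begin{itemize}
\item We prove the hardness theorem by a deterministic reduction from an NP-complete problem that has no gap. The proof uses no inapproximability result, and no low-degree test, proof composition or parallel repetition. Its analysis consists of three applications of the expander mixing lemma, whose short proof we include.
\item The same argument gives the explicit value $\tau=1/200$. It also covers the extensions in~\cite[Remark~8]{AGNS26}, to memoryless strategies and to any fixed warm-up period.
\end{itemize}

The idea is to view the input as a subset-sum question about vectors, and to encode these vectors in a code whose coordinates are the edges of an expander. The MDP walks randomly on the expander, carrying the part of the running sum that is visible from its current vertex. Low entropy means that what it carries is almost determined by the vertex. Expansion then forces almost all trajectories to add the same vectors, and prevents errors from accumulating. A nonzero total is detected at the end.

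\paragraph{Related Work}
The proof in~\cite{AGNS26} uses Trevisan's hardness result for bounded-occurrence MAX-3SAT~\cite{Tre01}. The closest subsequent work is by Krishna, Latha, Reji and Trivedi~\cite[Theorem~13]{KLRT26}, who study discounted entropy games. They reduce, through set cover, from a gap version of bounded-occurrence three-dimensional matching, and note that this gives the theorem of~\cite{AGNS26} assuming only P $\ne$ NP. A third route is through minimum entropy set cover~\cite{HK05}, which can be read as a one-step MDP in which each element moves to a set containing it. Cardinal, Fiorini and Joret~\cite{CFJ08} showed that approximating it within any additive constant below one nat is NP-hard. Thus we claim no novelty for the assumption P $\neq$ NP or for the size of the gap. The difference is that all three routes start from a gap problem whose hardness rests on the PCP theorem~\cite{AS98,ALMSS98}. Even the simplified proofs of that theorem~\cite{Din07,ABSSW26} are much longer than the whole argument below.

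Our tools are classical. The code is Tanner's construction~\cite{Tan81} on an expander, as in Sipser and Spielman~\cite{SS96}. Our distance bound and error estimate follow the standard analysis of these codes~\cite{SS96,Zem01} by the mixing lemma~\cite{AC88}. Using an expander to make many copies of a bit agree is familiar from~\cite{PY91}, and protecting a noisy memory by repeated local correction goes back to Taylor~\cite{Tay68}.

Two further lines of work are close in spirit. Condon~\cite{Con91} obtained inapproximability before the PCP theorem, using small-space verifiers that read a proof once. Those verifiers keep their coins private, whereas a strategy sees the entire state; for us, the entropy bound takes the place of privacy. G\'al and Szegedy~\cite{GS95} connected PCPs with computation that tolerates adversarial errors at every step, and Anshu et al.~\cite{ABGNV26} recently built PCPs with polylogarithmically many queries in this way. Our MDP can be viewed as a very simple fault-tolerant computation, which only has to add fixed codewords.

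Section~\ref{sec:prelim} fixes notation and states the two results that we import. Section~\ref{sec:entropy} defines the problem, Section~\ref{sec:hardness} contains the proof, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are natural. The entropy of a distribution $p$ on a finite set is $H(p)=-\sum_i p_i\log p_i$. We use the chain rule for conditional entropy, and the inequality
\begin{equation}
\label{eq:mode}
H(p)\;\ge\;-\log\max_i p_i\;\ge\;1-\max_i p_i .
\end{equation}

An MDP $M=(S,\act,\delta)$ has a finite set $S$ of states, a finite nonempty set $\act(s)$ of actions at each state $s$, and a distribution $\delta(s,a)$ of the next state for each $a\in\act(s)$. A \emph{strategy} $\pi$ chooses each action, possibly at random, as a function of the history so far. It is \emph{memoryless} if it looks only at the current state. We write $M^\pi(\mu_0,t)$ for the distribution of the state at time $t$ when the initial state has distribution $\mu_0$.

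The first imported result is the NP-completeness of one-in-three satisfiability without negations, which we write in matrix form.

\begin{fact}[\textbf{One-in-three satisfiability}; {\cite{Sch78}, \cite[Problem LO4]{GJ79}}]
\label{fact:sat}
The following problem is NP-complete. Given an $m\times n$ zero-one matrix with columns $a_1,\dots,a_n$ and exactly three ones in each row, decide whether some $x\in\{0,1\}^n$ satisfies $\sum_{t}x_ta_t=\mathbf 1$.
\end{fact}

Our graphs $G=(V,E)$ are undirected and may have loops and parallel edges. We write $E(v)$ for the set of edges at $v$. A loop at $v$ counts once in $E(v)$, and its ``other endpoint'' is $v$. The graph is $D$-regular if $|E(v)|=D$ for all $v$. The \emph{density} of a set $T\subseteq V$ is $|T|/|V|$. Throughout the paper,
\[
\eps:=1/100 .
\]

\begin{fact}[\textbf{Explicit expanders}; {\cite{GG81}, \cite[Theorem 8.2]{HLW06}}]
\label{fact:exp}
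There is a constant $D\ge 10$ such that, given $m$, one can construct in time polynomial in $m$ a $D$-regular graph on $N>m$ vertices whose random-walk matrix $P$ satisfies $\|P-J\|\le\eps$. Here $J$ has all entries $1/N$, and $\|\cdot\|$ is the spectral norm.
\end{fact}

Concretely, the cited theorem gives $\|P-J\|\le5\sqrt2/8$ for the $8$-regular Margulis--Gabber--Galil graph on $(m+1)^2$ vertices, and one takes the $40$th power of that graph.

\section{Entropy Objectives}
\label{sec:entropy}

We study the following promise problem, which is Problem~2 of~\cite{AGNS26}.

\begin{problem}[\textbf{$\tau$-\apx}]
The gap $\tau>0$ is a fixed constant.
\textbf{INPUT}: An MDP $M$, an initial distribution $\mu_0$, an integer $K\ge0$ (the warm-up parameter), and a rational $\gamma>0$.
\textbf{OUTPUT}: \emph{YES} if some strategy $\pi$ has $\max_{t\ge K}H(M^\pi(\mu_0,t))\le\gamma$, and \emph{NO} if every strategy $\pi$ has $\max_{t\ge K}H(M^\pi(\mu_0,t))\ge\gamma+\tau$. On other inputs, both answers are acceptable.
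\end{problem}

\section{Hardness}
\label{sec:hardness}

We now state and prove the hardness theorem.

\begin{theorem}[\textbf{Hardness with a constant gap}]
\label{thm:main}
For $\tau=1/200$, the problem $\tau$-\apx{} is NP-hard under deterministic polynomial-time many-one reductions. This holds for every fixed warm-up parameter $K\ge0$.
\end{theorem}

\begin{remark}
A polynomial-time algorithm for this problem would thus give P = NP, and hence NP = RP. So Theorem~\ref{thm:main} implies~\cite[Theorem~5]{AGNS26}.
\end{remark}

The proof uses the expander mixing lemma in the following form: the next vertex of a random walk is almost independent of any event decided before the step.

\begin{observation}[\textbf{One step on an expander}]
\label{obs:mix}
Let $G$ be as in Fact~\ref{fact:exp}, let $U$ be a uniformly random vertex, and let $F$ be an event. Suppose that, conditioned on $U$ and on whether $F$ occurs, the edge $e$ is uniform in $E(U)$. Let $U'$ be its other endpoint. Then $U'$ is uniform, and conditioned on $U'$, the edge $e$ is uniform in $E(U')$. Moreover, for every $T\subseteq V$ of density $\sigma$,
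\begin{equation}
\label{eq:mix}
\bigl|\Pr[F,\ U'\in T]-\sigma\Pr[F]\bigr|\;\le\;\eps\sqrt{\sigma\Pr[F]}\;\le\;\eps .
\end{equation}
\end{observation}

\begin{proof}
The pair $(U',e)$ equals each incident vertex--edge pair with probability $1/(ND)$, which gives the first assertion. Put $f(u)=\Pr[F\mid U=u]\in[0,1]$. The left side of~\eqref{eq:mix} equals $|f^\top(P-J)\mathbf 1_T|/N$, and we have $\|f\|_2^2\le N\Pr[F]$ and $\|\mathbf 1_T\|_2^2=N\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $a_1,\dots,a_n\in\{0,1\}^m$ be an instance of the problem in Fact~\ref{fact:sat}, and let $G=(V,E)$ be the graph from Fact~\ref{fact:exp}. Fix a constant prime $q>D$. For $x\in\{0,1\}^n$, each coordinate of $\sum_t x_ta_t$ lies in $\{0,1,2,3\}$, so we may read the equation $\sum_t x_ta_t=\mathbf 1$ over $\Fq$.

\medskip\noindent\textbf{The encoding.}
For each vertex $v$, identify $E(v)$ with $D$ distinct points of $\Fq$. Let $C_v\subseteq\Fq^{E(v)}$ consist of the evaluations at these points of the polynomials of degree less than $3D/5$. This subspace has codimension at most $2D/5$ and contains the constant functions. By counting roots,
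\begin{equation}
\label{eq:dist}
\text{distinct elements of $C_v$ differ on at least a $2/5$ fraction of $E(v)$.}
\end{equation}
Write $c|_v$ for the restriction of $c\in\Fq^E$ to $E(v)$, and let
\[
C:=\{c\in\Fq^E : c|_v\in C_v\text{ for all }v\in V\}.
\]
Since $|E|\ge ND/2$, we have $\dim C\ge ND/2-2ND/5\ge m$. Gaussian elimination therefore gives an injective linear map $L:\Fq^m\to C$. Put $g_t:=L(a_t)$. Any bits $x_1,\dots,x_n$ define running sums in $C$ by
\[
c_0:=-L(\mathbf 1),\qquad c_t:=c_{t-1}+x_tg_t\quad(1\le t\le n),
\]
and $x$ solves the instance if and only if $c_n=0$.

\medskip\noindent\textbf{The MDP.}
The states of $M$ are the tuples $(t,v,y,b)$ with a \emph{layer} $t\in\{0,\dots,n\}$, a vertex $v\in V$, a \emph{label} $y\in C_v$ and a bit $b\in\{0,1\}$. The initial distribution $\mu_0$ is uniform on the $N$ states $(0,v,c_0|_v,0)$.
\begin{itemize}
\item Consider a state $(t-1,v,y,b)$ with $1\le t\le n$, and let $w_e$ denote the other endpoint of $e\in E(v)$. An action consists of a bit $b'$ and, for every $e\in E(v)$, a label $z_e\in C_{w_e}$ such that
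\begin{equation}
\label{eq:rule}
z_e(e)=y(e)+b'g_t(e).
\end{equation}
Such actions exist because each $C_{w_e}$ contains the constants. After the action is chosen, an edge $e\in E(v)$ is drawn uniformly, and the next state is $(t,w_e,z_e,b')$.
\item A state $(n,v,y,b)$ has a single action. If $y=0$, it leaves the state unchanged. If $y\ne0$, it replaces $b$ by a fair coin toss.
\end{itemize}
There are at most $2(n+1)Nq^D$ states, each with at most $2q^{D^2}$ actions. As $q$ and $D$ are constants, $M$ can be written down in polynomial time.

Fix any strategy $\pi$, possibly randomized and history-dependent. Let $U_t$, $Y_t$ and $B_t$ be the vertex, label and bit at time $t$. For $1\le t\le n$, let $e_t$ be the edge drawn between times $t-1$ and $t$. It is uniform in $E(U_{t-1})$ given the history and the action just chosen. By induction, Observation~\ref{obs:mix} shows that every $U_t$ is uniform. The observation applies to the step $(U_{t-1},e_t,U_t)$ with any event $F$ determined by $U_{t-1}$, $Y_{t-1}$ and $B_t$, because $B_t$ is chosen before $e_t$ is drawn. Since the layer at time $t$ is always $\min(t,n)$, the chain rule gives
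\begin{equation}
\label{eq:chain}
H(M^\pi(\mu_0,t))=\log N+h_t,\qquad\text{where } h_t:=H(Y_t,B_t\mid U_t).
\end{equation}

\medskip\noindent\textbf{Completeness.}
Suppose that $x$ solves the instance. At each state $(t-1,v,c_{t-1}|_v,b)$, play $b'=x_t$ and $z_e=c_t|_{w_e}$; this satisfies~\eqref{eq:rule}. Fix arbitrary actions at the other states. Then $(Y_t,B_t)=(c_t|_{U_t},x_t)$ for $1\le t\le n$, and nothing changes after time $n$ because $c_n=0$. So the entropy is exactly $\log N$ at all times.

\medskip\noindent\textbf{Soundness.}
Suppose that some strategy has $h_t\le\eps$ for all $1\le t\le n+1$. We show that the instance has a solution. We choose bits $x_1,\dots,x_n$ one at a time so that their running sums satisfy
\begin{equation}
\label{eq:inv}
\Pr\bigl[Y_t\ne c_t|_{U_t}\bigr]\le 11\eps .
\end{equation}
This holds for $t=0$. Let $1\le t\le n$, and assume that it holds for $t-1$. For each $v$, let $(\hat y_v,\hat b_v)$ be a most likely value of $(Y_t,B_t)$ given $U_t=v$. Let $X$ be the event that $(Y_t,B_t)\ne(\hat y_{U_t},\hat b_{U_t})$. Applying~\eqref{eq:mode} at each vertex and averaging gives $\Pr[X]\le h_t\le\eps$.

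\smallskip\noindent\emph{Step 1: almost all trajectories choose the same bit.}
Choose $x_t\in\{0,1\}$ so that $R:=\{v:\hat b_v=x_t\}$ has density at least $1/2$. If $B_t\ne x_t$ and $U_t\in R$, then $X$ occurs. So by~\eqref{eq:mix},
\[
\tfrac12\Pr[B_t\ne x_t]-\eps\;\le\;\Pr[B_t\ne x_t,\ U_t\in R]\;\le\;\eps,
\]
that is, $\Pr[B_t\ne x_t]\le4\eps$.

\smallskip\noindent\emph{Step 2: errors do not accumulate.}
Let $F$ be the event that $Y_{t-1}\ne c_{t-1}|_{U_{t-1}}$ or $B_t\ne x_t$. Then $\Pr[F]\le15\eps\le1/5$. If neither $X$ nor $F$ occurs, then~\eqref{eq:rule} gives
\[
\hat y_{U_t}(e_t)=Y_t(e_t)=c_{t-1}(e_t)+x_tg_t(e_t)=c_t(e_t).
\]
Let $\sigma$ be the density of $T:=\{v:\hat y_v\ne c_t|_v\}$. We claim that
\[
\tfrac25\,\sigma\;\le\;\Pr\bigl[\hat y_{U_t}(e_t)\ne c_t(e_t)\bigr]\;\le\;\Pr[X]+\Pr[F,\ U_t\in T]\;\le\;\eps+\tfrac15\,\sigma+\eps .
\]
The first inequality follows from~\eqref{eq:dist}, since $e_t$ is uniform in $E(U_t)$ given $U_t$. The second holds because a disagreement on $e_t$ requires $U_t\in T$, and also requires $X$ or $F$. The third uses~\eqref{eq:mix}. Hence $\sigma\le10\eps$, and so $\Pr[Y_t\ne c_t|_{U_t}]\le\sigma+\Pr[X]\le11\eps$. This completes the induction.

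\smallskip\noindent\emph{Step 3: the final sum is zero.}
Suppose that $c_n\ne0$, so that $W:=\{v:c_n|_v\ne0\}$ has density $\rho>0$. By~\eqref{eq:dist}, $c_n$ is nonzero on at least a $2/5$ fraction of the edges at each $v\in W$, and each of these edges leads back into $W$. For one random step from a uniform vertex $U$ to $U'$, inequality~\eqref{eq:mix} therefore gives
\[
\tfrac25\,\rho\;\le\;\Pr[U\in W,\ U'\in W]\;\le\;\rho^2+\eps\rho .
\]
Thus $\rho\ge2/5-\eps$, and~\eqref{eq:inv} yields $\Pr[Y_n\ne0]\ge2/5-12\eps>1/4$. The next step keeps the vertex and the label, and tosses a fair coin whenever $Y_n\ne0$. Hence
\[
h_{n+1}\;\ge\;H(B_{n+1}\mid U_n,Y_n)\;\ge\;\tfrac14\log2\;>\;\eps,
\]
a contradiction. So $c_n=0$, and $x$ solves the instance.

\medskip\noindent\textbf{The threshold.}
Compute a rational $\gamma\in[\log N,\ \log N+\tau]$, where $\tau=\eps/2=1/200$. If the instance has a solution, some strategy keeps the entropy at most $\gamma$ at all times. If it has none, then by soundness and~\eqref{eq:chain}, every strategy has entropy greater than $\log N+\eps\ge\gamma+\tau$ at some time $t\ge1$. This proves the theorem for $K\in\{0,1\}$. For larger $K$, put a separate deterministic path of length $K$ in front of each of the $N$ initial states, and start uniformly at the beginnings of these paths. The entropy is $\log N$ along the paths, and everything else is delayed by $K$ steps.
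\end{proof}

\begin{remark}
The strategy in the completeness argument is deterministic and memoryless, while soundness holds against all strategies. So Theorem~\ref{thm:main} remains true when the problem is restricted to memoryless strategies, or to any class that contains the deterministic memoryless ones.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have shown that constant-gap hardness for entropy objectives follows directly from ordinary NP-completeness and expanders. The instances differ from those of the earlier reductions~\cite{AGNS26,KLRT26}, which have deterministic transitions and settle after one step. Ours have random transitions and a large constant number of actions per state, and they settle after linearly many steps. The theorem of~\cite{AGNS26} places no restriction on these features. Our argument does not give hardness for the one-step special case or for the discounted objective of~\cite{KLRT26}, since it relies on taking the maximum of the entropy over many steps.

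\end{document}
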